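\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\Cr}{\mathscr{C}}
\newcommand{\Sr}{\mathscr{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Rv}{\mathbf{R}}
\newcommand{\Cv}{\mathbf{C}}
\newcommand{\Hh}{\hat H}

\begin{document}
\title{Distributed Index Coding with Five Messages:\\ Shannon-Type Inequalities Fail on Exactly Six Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sadeghi, Arbabjolfaei, and Kim used Shannon-type inequalities to find the capacity region of every distributed index coding problem with three messages. We determine where this method stops. For 9602 of the 9608 non-isomorphic side information graphs with five messages, and for all graphs with fewer messages, the Shannon outer bound is the capacity region for arbitrary link capacities and is achieved by linear codes. The other six graphs arise from the bidirectional pentagon by giving extra side information to two adjacent receivers. For each of them we exhibit link capacities, with four active servers, at which the Zhang--Yeung inequality excludes a point of the Shannon outer bound. Thus five is the least number of messages for which non-Shannon inequalities are needed. We do not determine the capacity regions of these six problems.
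\end{abstract}

\section{Introduction}

In index coding, a server broadcasts messages to receivers that already hold some of them \cite{BK}. When there is one server and one receiver per message, every problem with at most five messages is solved by Shannon-type inequalities \cite{ABKSW}; see also \cite{Ong}. Sun and Jafar \cite{SJ} showed that such inequalities are insufficient for a problem with eleven messages, and Liu and Sadeghi \cite{LS} lowered this number to nine.

Less is known when the messages are spread over several servers, a setting that originates in \cite{OHL}. Sadeghi, Arbabjolfaei, and Kim \cite{SAK} formulated the general problem with one server for each subset of the messages. Their polymatroidal outer bound is already loose for three messages, but additional Shannon-type inequalities let them solve all problems of that size. Their coding schemes were improved in \cite{LOJ,LSAK1,LSAK2}. With a stronger Shannon-type outer bound, Liu et al.\ \cite{LSAK2} found the sum-capacity of all 218 four-message problems when the link capacities are equal.

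In this paper, we decide for every side information graph with at most five nodes whether Shannon-type inequalities give the whole capacity region for all link capacities. We first present six five-node graphs for which they do not. We then give a linear coding scheme and prove that it meets the Shannon outer bound on all the other graphs. No computer enumeration is used. Instead, the graphs are sorted into three classes according to the messages that each receiver cannot reach by successive decoding.

Throughout, $V=[n]=\{1,\ldots,n\}$, $N$ is the family of nonempty subsets of $V$, and $C(P)=\sum_{J\in P}C_J$ for $P\subseteq N$. Small sets are often written as strings, so $abv$ means $\{a,b,v\}$.

\section{System Model and Problem Setup}

We use the model of \cite{SAK}. Receiver $j\in V$ wants the message $x_j\in\{0,1\}^{t_j}$ and knows the messages indexed by $A_j\subseteq V\setminus\{j\}$. The side information graph $G$ has an edge $i\to j$ whenever $i\in A_j$. Server $J\in N$ broadcasts $u_J$ bits that depend only on the messages in $J$. A rate tuple $\Rv$ is achievable with link capacities $\Cv$ if some code and some positive integer $r$ satisfy $R_j\le t_j/r$ and $C_J\ge u_J/r$ for all $j$ and $J$. The capacity region $\Cr(\Cv)$ is the closure of the set of achievable tuples. Our codes make no errors and our converses allow a vanishing error probability, so the results hold under either criterion.

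A set $S\subseteq V$ is a \emph{stopping set} if $A_j\cap S\ne\emptyset$ for all $j\in S$. A union of stopping sets is a stopping set. Let $Q_j$ be the largest stopping set disjoint from $A_j$; note that $j\notin Q_j$. Receiver $j$ can run the decoder of any receiver whose side information it has recovered. By doing so repeatedly, it obtains all messages outside $Q_j$.

\section{Outer Bounds}

A polymatroid is a nondecreasing submodular set function that vanishes on the empty set. We use entropy notation for polymatroids. The \emph{Shannon outer bound} $\Sr(\Cv)$ consists of all $\Rv\ge0$ for which some polymatroid $H$ on the symbols $X_j$, $j\in V$, and $Y_J$, $J\in N$, satisfies
\begin{gather}
H(X_V)=\textstyle\sum_j H(X_j),\qquad H(Y_J|X_J)=0,\label{eq:enc}\\
H(X_j|Y_N,X_{A_j})=0,\label{eq:dec}\\
R_j\le H(X_j),\qquad H(Y_J)\le C_J\label{eq:rate}
\end{gather}
for all $j$ and $J$. If $\Rv\in\Cr(\Cv)$, Fano's inequality shows that a limit of normalized entropy functions satisfies these conditions. Hence $\Cr(\Cv)\subseteq\Sr(\Cv)$. The outer bounds of \cite{SAK,LSAK2} follow from Shannon-type inequalities and therefore contain $\Sr(\Cv)$.

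Call a five-message problem \emph{exceptional} if, after relabeling,
\begin{gather*}
A_1\supsetneq\{2,5\},\qquad A_2\supsetneq\{1,3\},\\
A_3=\{2,4\},\qquad A_4=\{3,5\},\qquad A_5=\{1,4\}.
\end{gather*}
There are three choices for each of $A_1$ and $A_2$. The only nontrivial relabeling that preserves this form is the reflection fixing node 4, so there are six non-isomorphic exceptional graphs.

\begin{theorem}\label{thm:gap}
Let $G$ be exceptional, and let $C_J=0$ unless $J$ is $\{1,2\}$, $\{1,3\}$, $\{2,5\}$, or $[5]$. Then every $\Rv\in\Cr(\Cv)$ satisfies
\begin{multline}\label{eq:ns}
3(R_1+R_2+R_4)+7(R_3+R_5)\\
\le 7(C_{\{1,2\}}+C_{\{1,3\}}+C_{\{2,5\}})+10C_{[5]}.
\end{multline}
If $C_{\{1,2\}}=C_{[5]}=2$ and $C_{\{1,3\}}=C_{\{2,5\}}=1$, then $\Sr(\Cv)$ contains $\Rv=(3,3,2,1,2)$. At this point the two sides of \eqref{eq:ns} are $49$ and $48$, so $\Cr(\Cv)\ne\Sr(\Cv)$.
\end{theorem}

The proof is in Appendix~\ref{app:gap}.

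\section{Inner Bounds}

\subsection{Linear Coding with a Prescribed Kernel}

The scheme fixes a subspace $K$ of message tuples and lets each server send generic linear functions that vanish on $K$. We assemble $K$ from three kinds of binary \emph{elementary codes}. Each such code $E$ occupies one symbol of every message in a set $S(E)$.
\begin{itemize}
\item The \emph{zero code} $\{0\}$ occupies a single message.
\item The \emph{repetition code} on $S$ consists of the constant vectors on $S$.
\item The \emph{parity code} on disjoint nonempty sets $S_1,S_2,S_3$ consists of the vectors equal to $s$, $s'$, and $s+s'$ on these three sets, for some scalars $s,s'$.
\end{itemize}
An elementary code is \emph{admissible} if the support of each of its vectors is a stopping set.

Let $K$ be a direct sum of admissible codes $E$ with real weights $w_E\ge0$. All dimensions are computed for each $E$ separately and added with these weights. A \emph{complex} is a family $\D\subseteq N$ closed under taking nonempty subsets, and its members are \emph{faces}. Write $\pi_J$ for the projection on the messages in $J$, and put
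\[
K^{\D}=\{x:\pi_Jx\in\pi_JK\text{ for all }J\in\D\}.
\]
We write $K_S$ and $K^\D_S$ for the vectors of $K$ and $K^\D$ that vanish on $S$.

\begin{theorem}\label{thm:inner}
Let $K$ be as above. Suppose that $R_j\le\sum_{E:j\in S(E)}w_E$ and
\begin{equation}\label{eq:inner}
\dim K^{\D}_{A_j}-\dim K_{A_j}\le C(N\setminus\D)
\end{equation}
for every $j$ and every complex $\D$ that contains the nonempty subsets of $A_j$. Then $\Rv$ is a limit of rates achieved by linear codes.
\end{theorem}

This is an application of Rado's theorem \cite{Rado}; see Appendix~\ref{app:inner}. As in the cooperative compression of \cite{LOJ}, several servers may share the delivery of one function of the messages.

\subsection{The Capacity Region for Five Messages}

\begin{theorem}\label{thm:main}
Let $n\le5$ and let $G$ be non-exceptional. Then $\Cr(\Cv)=\Sr(\Cv)$ for every $\Cv$, and this region is achieved by linear codes. If all $A_j$ are nonempty, it is the region of Theorem~\ref{thm:inner}. If $A_j=\emptyset$ for some $j$, it is obtained by sending $x_j$ uncoded on a share of the links and using the remaining capacities for the problem without message $j$.
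\end{theorem}

\begin{corollary}
For $n\le5$, the equality $\Cr(\Cv)=\Sr(\Cv)$ holds for all $\Cv$ if and only if $G$ is not exceptional.
\end{corollary}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}, where the weights of $K$ are read off from a polymatroid. Table~\ref{tab:classes} lists the three classes of graphs. The exceptional graphs arise at a single step in the treatment of the first class.

\begin{table}[t]
\centering
\caption{Classes of graphs with $n\le5$ and all $A_j$ nonempty.}
\label{tab:classes}
\begin{tabular}{|c|p{35mm}|p{29mm}|}
\hline
Class & Nonempty sets $Q_j$ & Nonzero codes used\\\hline
I & Pairs, no two within a bidirectional triangle & Repetition codes on the $Q_j$\\\hline
II & Each within a fixed triple or its complement & Codes on the two parts\\\hline
III & One triple, and a set meeting it and its complement & Repetition codes and up to four parity codes\\\hline
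\end{tabular}
\end{table}

\begin{example}
Consider the bidirectional pentagon with $C_J=1$ for all $J\in N$. It is in Class~I, and the $Q_j$ are its five edges. Give each edge repetition code weight $w$ and each zero code weight $s$, so that every message has rate $s+2w$. The binding instances of \eqref{eq:inner} are $5w\le21$ and $3s+5w\le28$. The symmetric capacity is therefore $161/15$, whereas the outer bound of \cite[Theorem~1]{SAK} gives $12$.
\end{example}

\section{Conclusion}

Shannon-type inequalities solve all distributed index coding problems with at most five messages, apart from six graphs on which they are provably insufficient. The failure is caused by the distribution of the messages, since with a single server the same six graphs are covered by \cite{ABKSW}. We have not determined their capacity regions or whether linear codes achieve them, and we do not claim that \eqref{eq:ns} is best possible.

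\appendices
\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

Write $(a,b,c,d,e)=(X_1,X_2,X_5,X_3,X_4)$ and $F=Y_{[5]}$. The other active outputs are $Y_{ab}$, $Y_{ad}$, and $Y_{bc}$.

\subsection{The Inequality}

Let $H$ be a limit of normalized entropy functions that satisfies \eqref{eq:enc}--\eqref{eq:rate}. We may assume $R_j=H(X_j)$. The Zhang--Yeung inequality \cite{ZY} states that any four random variables satisfy
\begin{multline}\label{eq:zy}
2I(U;U')\le I(W;W')+I(W;U,U')\\+3I(U;U'|W)+I(U;U'|W').
\end{multline}
It is preserved by conditioning on further variables and by taking limits.

Condition all terms below on $(Y_{ab},Y_{ad},Y_{bc})$. Then $d-a-b-c$ is a Markov chain independent of $e$. Put
\begin{gather*}
M=(F,e),\qquad \Theta=I(ab;M|cd),\\
p=H(c|bdM),\qquad p'=H(d|acM).
\end{gather*}
Decoding gives $H(c|aM)=H(d|bM)=H(e|cdF)=0$. It also gives $H(acd|bM)=p$ and $H(bcd|aM)=p'$. Since the outputs have total entropy at most $C(N)$, we obtain
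\begin{equation}\label{eq:three}
\begin{aligned}
p&\ge R_1+R_3+R_5-C(N),\\
p'&\ge R_2+R_3+R_5-C(N),\\
\Theta&=H(F|cd)-R_4\le C_{[5]}-R_4.
\end{aligned}
\end{equation}
Because $I(b;d|ac)=0$,
\begin{equation}\label{eq:pp}
I(b;M|acd)=I(b;dM|ac)\ge I(b;d|acM)=p'.
\end{equation}
Also $I(a;c|dM)=H(c|dM)=p+I(b;c|dM)$. Expanding $I(a;cM|d)$ in both orders gives $I(a;M|cd)=p-\Delta$, where
\[
\Delta=I(a;c|d)-I(a;M|d)-I(b;c|dM).
\]
Thus $p+p'-\Theta\le\Delta$. Dropping the negative terms of $\Delta$, and then using the symmetry $a\leftrightarrow b$, $c\leftrightarrow d$, we get
\begin{equation}\label{eq:two}
p+p'-\Theta\le I(a;c|d),\qquad p+p'-\Theta\le I(b;d|c).
\end{equation}

Now apply \eqref{eq:zy}, given $d$, to $(U,U',W,W')=(b,c,a,M)$. Substituting
\begin{align*}
I(b;c|d)&=I(a;c|d)+I(b;c|ad),\\
I(a;bc|d)&=I(a;c|d)+I(a;b|cd)
\end{align*}
yields
\begin{equation}\label{eq:third}
p+p'-\Theta\le\Delta\le I(a;b|cd)+I(b;c|ad).
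\end{equation}
The Markov chain gives $I(b;d|c)\le I(b;d)$ and $I(a;c|d)+I(a;b|cd)=I(b;a|d)$. Adding the three bounds in \eqref{eq:two} and \eqref{eq:third}, and using \eqref{eq:pp}, we find
\[
3(p+p'-\Theta)\le I(b;acd)\le R_2-p'.
\]
Together with \eqref{eq:three}, this is \eqref{eq:ns}.

\subsection{The Polymatroid}

We use a standard extension. Let $f$ and $k$ be polymatroids on a set $\Omega$ with $f-k$ nondecreasing, and let $t\ge0$. For a new element $z$ and $S\subseteq\Omega$, define
\begin{equation}\label{eq:ext}
f(S\cup z)=\min\{f(S)+t,\ k(S)+f(\Omega)-k(\Omega)\}.
\end{equation}
The minimum of two submodular functions with monotone difference is submodular \cite{Lov}. Moreover, $f(S\cup z)-f(S)$ is nonnegative and nonincreasing in $S$. Hence \eqref{eq:ext} extends $f$ to a polymatroid.

Let $\chi_T(S)$ be $1$ if $S$ meets $T$ and $0$ otherwise. On the subsets of $abcd$, put
\[
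h=\min\{|S|,3\}+\chi_{abc}+\chi_{abd},\qquad k=\chi_{ac}+\chi_{bd}+\chi_{ab}.
\]
The difference $h-k$ is $1$ on singletons and on $ab$, $ad$, $bc$, and is $2$ on all other nonempty sets. It is thus nondecreasing. Extend $h$ to $e$ by \eqref{eq:ext} with $t=1$. Then $h$ equals $4$ on $ae$, $ace$, $be$, $bde$, $cd$, and $cde$. It equals $5$ on $bcd$, $bce$, $acd$, $ade$, and $abcde$. Therefore $h(A_j\cup j)=h(A_j)$ for all $j$ in every exceptional graph.

Next form the messages from eleven independent bits:
\[
a=(a_0,a_1,a_2),\ b=(b_0,b_1,b_2),\ c=(c_0,c_1),\ d=(d_0,d_2),
\]
with $e$ a single bit. Let
\[
Y_{ab}=(a_1+b_1,a_2+b_2),\quad Y_{bc}=b_1+c_1,\quad Y_{ad}=a_2+d_2.
\]
Let $f$ be the entropy function of these eight variables. Given the three outputs, a set $S$ of messages has entropy $h'(S)=|S|+\chi_{abc}(S)+\chi_{abd}(S)$. Adding a message increases $h'$ at least as much as $h$. So $f-h$ is nondecreasing, where $h$ is taken to ignore the outputs.

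Extend $f$ to $F$ by \eqref{eq:ext}, with $h$ in the role of $k$ and $t=2$. This gives
\[
f(S\cup F)=\min\{f(S)+2,\ h(S)+6\}.
\]
Then $f(F)=2$ and $f(F|abcde)=0$. If $S$ contains the three outputs, then $f(S)\ge4+h(S)$, so $f(S\cup F)=h(S)+6$. This proves \eqref{eq:dec}. With all other outputs constant, \eqref{eq:enc} and \eqref{eq:rate} hold at the stated point.

\section{Proof of Theorem~\ref{thm:inner}}\label{app:inner}

First let the weights and capacities be integers, and work over a large extension of $\mathbb F_2$. Server $J$ sends $C_J$ generic linear forms in its messages that vanish on $K$. Fix $j$, and let $W_J$ be the space of all such forms, restricted to the tuples that vanish on $A_j$. Rado's theorem \cite{Rado} says that the chosen forms span dimension
\[
\min_{\D\subseteq N}\Big(\dim\sum_{J\in\D}W_J+C(N\setminus\D)\Big).
\]
The common kernel of the $W_J$, $J\in\D$, is $K^\D_{A_j}$. This space does not change when we add to $\D$ the subsets of its members and of $A_j$. So by \eqref{eq:inner}, the chosen forms have common kernel $K_{A_j}$. Every vector of $K_{A_j}$ is supported on a stopping set disjoint from $A_j$, and so vanishes at $j$. Hence receiver $j$ decodes. A generic choice works for all receivers at once.

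In general, use the weights $\lfloor r(1-\epsilon)w_E\rfloor$ and the capacities $\lfloor rC_J\rfloor$. The left side of \eqref{eq:inner} is a nonnegative combination of the weights, so \eqref{eq:inner} holds for all large $r$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $H$ satisfy \eqref{eq:enc} and \eqref{eq:dec}, let $R_j=H(X_j)$, and suppose that
\begin{equation}\label{eq:cut}
C(P)\ge H(Y_P|Y_{N\setminus P})\qquad\text{for all }P\subseteq N.
\end{equation}
This is weaker than the capacity constraint in \eqref{eq:rate}. It suffices to show that the stated scheme achieves $\Rv$.

\subsection{Receivers Without Side Information}

Suppose $A_1=\emptyset$. Let $\phi(P)=H(Y_P|Y_{N\setminus P},X_1)$. Let $\psi(P)$ be $R_1$ if $P$ contains every server holding message 1, and $0$ otherwise. Both functions are supermodular, and
\[
H(Y_P|Y_{N\setminus P})-\phi(P)=H(X_1|Y_{N\setminus P})\ge\psi(P).
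\]
Frank's separation theorem \cite{Frank} states that if a supermodular function lies below a submodular one and both vanish on $\emptyset$, then an additive function lies between them. So there is $\Cv'\ge0$ with $\psi\le C'\le C-\phi$. Send $x_1$ uncoded using $\Cv'$, condition $H$ on $X_1$, and merge the servers $J$ and $J\cup1$. The resulting problem with $n-1$ messages satisfies \eqref{eq:cut} with capacities $\Cv-\Cv'$, and induction applies. From now on, all $A_j$ are nonempty.

\subsection{Notation and Tools}

We construct $K$ and verify \eqref{eq:inner}. Zero codes are used to bring the total weight at each message $z$ up to $R_z$. Fix $j$, put $A=A_j$, and fix a complex $\D$ having $A$ as a face. Let $L$ be the set of messages that lie in no face. Define
\begin{align*}
h(S|U)&=H(X_S|X_U,Y_N),\\
g(S|U)&=H(X_S|X_U,Y_\D),\\
\delta(z|U)&=\dim\pi_zK_U.
\end{align*}
Then $h(z|V\setminus z)=0$ and $h(V|A_j)=h(V|V\setminus Q_j)$. Each $z\in L$ contributes exactly $R_z$ to both $g(V|S)$ and $\dim K^\D_S$ when $z\notin S$. Three observations are used repeatedly.

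\emph{Separation.} If $z\in B$ and no face meets both $B$ and $V\setminus(B\cup U)$, where $U\cap B=\emptyset$, then
\begin{equation}\label{eq:sep}
g(z|V\setminus B)=g(z|U)\ge h(z|U).
\end{equation}
Indeed, given $X_U$, the messages in $B$ and the outputs of the faces meeting $B$ are independent of the other messages and outputs in $\D$. This is the fd-separation used in \cite{LSAK2}.

\emph{Good sets.} For every $S$, \eqref{eq:cut} gives
\begin{equation}\label{eq:basic}
C(N\setminus\D)\ge H(Y_N|X_S,Y_\D)=g(V|S)-h(V|S).
\end{equation}
Call $S$ \emph{good} if $g(V|S)\ge\dim K^\D_S$ and $h(V|S)\le\dim K_S$. Then \eqref{eq:inner} holds if $A$ is good. It also holds if some good $S$ satisfies $\pi_SK^\D=\pi_SK$, because then $K^\D_A/K_A$ embeds in $K^\D/K\cong K^\D_S/K_S$. This last condition is met if $S$ is a face, or if $S\cap L=\emptyset$ and $\pi_SK=\prod_{z\in S}\pi_zK$.

\emph{Three messages.} A triple is \emph{hollow} if its three pairs are faces but it is not. Let $T$ have at most three elements and not be hollow. The faces inside $T$ form a simplex or a forest. So we can order $T\setminus L$, beginning with $A\cap T$, such that the set $U_z$ of earlier neighbors of $z$ forms a face with $z$ and separates $z$, within $T$, from the other earlier elements. Condition on the messages outside $T\cup L$. By the chain rule and \eqref{eq:sep}, each $z\in T\setminus(A\cup L)$ contributes at least $h(z|U_z\cup(V\setminus(T\cup L)))$ to the entropy. It contributes at most $\delta(z|U_z)$ to the dimension of $K^\D_A$. If $\pi_TK$ is a sum of repetition codes, a hollow $T$ can be added to $\D$ without changing $K^\D$.

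\subsection{The Three Classes}

Each nonempty $Q_j$ has between $2$ and $n-2$ elements. Suppose first that they are all pairs. Two of them, $xv$ and $vy$, belong to distinct receivers outside $xvy$, because $x$ and $y$ know $v$. In particular, they can overlap only if $n=5$, and no message lies in three of them. If $xy$ is never a stopping set for such overlapping pairs, we are in Class~I. If it is, then $x,v,y$ all know each other, so their sets $Q_j$ lie in $V\setminus xvy$. We are then in Class~II.

Otherwise $n=5$ and we can label the messages so that $A_c=\{a\}$ and $Q_c=bdv$. If every $Q_j$ lies in $bdv$ or in $ac$, we are in Class~II. If not, some $Q_j$ meets both. This set contains $a$, since a stopping set containing $c$ contains $a$. Hence $j\in bdv$, and we may label so that $j=d$ and $v\in Q_d$. Since $A_d$ meets $Q_c$ and avoids $a$ and $v$, it is $\{b\}$ or $\{b,c\}$. Choosing a labeling with $A_d=\{b\}$ whenever there is one, we obtain two subclasses of Class~III.
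\begin{itemize}
\item[(i)] $A_d=\{b\}$ and $Q_d=acv$. Then $Q_a\subseteq bdv$, $Q_b\subseteq acv$, and $Q_v\subseteq ab$, the last because $A_v$ meets both $ac$ and $bd$.
\item[(ii)] $A_d=\{b,c\}$ and $Q_d=av$. By the choice of labeling $|Q_b|\le2$, so $Q_b$ is empty, $ac$, or $av$. Also $Q_a\subseteq bdv$ and $Q_v\subseteq bd$. No $A_j$ equals $\{d\}$: receivers $a$ and $v$ know each other, and $A_b=\{d\}$ would give $Q_b=acv$.
\end{itemize}

\subsection{Class I}

Let $\E$ be the family of nonempty sets $Q_j$. Give the repetition code on $Q\in\E$ the weight $\beta_Q=h(V|V\setminus Q)$. Then $\dim K_{A_j}=h(V|A_j)$ for all $j$. Let $B$ be any set of messages $x$ with $vx\in\E$, and let $U=V\setminus(B\cup v)$. Since $B$ contains no nonempty stopping set,
\begin{equation}\label{eq:pairs}
h(v|U)=h(V|U)\ge\sum_{x\in B}h(x|U\cup B\setminus x)=\sum_{x\in B}\beta_{vx}.
\end{equation}
In particular, the weights at $v$ sum to at most $R_v$.

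Let $\gamma_v$ be the sum of $\beta_Q$ over the pairs $Q\in\E\setminus\D$ containing $v$. By \eqref{eq:sep} and \eqref{eq:pairs}, $g(v|V\setminus v)\ge\gamma_v$. The only member of $\E$ that can avoid $A_j$ is $Q_j$. Thus $\dim K^\D_{A_j}$ is the sum of $R_z$ over $z\in L$ and $\gamma_v$ over $v\notin A_j\cup L$, plus $\beta_{Q_j}$ if $Q_j\in\D$. So $A_j$ is good if $Q_j\notin\D$. This argument applies to every receiver whose side information avoids $L$.

Now let $Q_j=ab\in\D$. If $\gamma_b=0$, then $g(ab|V\setminus ab)\ge\beta_{ab}+\gamma_a$, and again $A_j$ is good. The same holds if $\gamma_a=0$.

In the remaining case there are pairs $ac,bd\in\E\setminus\D$. They meet $A_j$, and $c\ne d$ by the definition of Class~I. Writing $e=j$, we have $A_e=cd$. The pair $ac$ can only be $Q_d$, since $b$ knows $a$ and $e$ knows $c$. Then $A_d=be$, as otherwise $ace$ would be a stopping set disjoint from $A_d$. Likewise $Q_c=bd$ and $A_c=ae$. Moreover $A_a\supseteq bc$ and $A_b\supseteq ad$.

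\emph{Since $G$ is not exceptional}, we may assume $A_a=bc$, and hence $Q_a=de$. If $e\in L$, then $Q_a\notin\D$ and $bc$ is good. If $e\notin L$, then $ae$ is good because $Q_c\notin\D$. In each case the good set avoids $L$ and is not in $\E$, so $K$ projects on it as a product. This proves \eqref{eq:inner}.

\subsection{Class II}

We take the direct sum of one code on each of the two parts and show that $A$ is good. By the chain rule, we may treat each part $T$ separately, conditioned on the messages of the other part $T^c$. All entropies in this subsection, including $g$ and $h$, are so conditioned, and $A$ stands for $A\cap T$.

If $|T|=2$, use the repetition code on $T$ with weight $h(T)$. If $|T|=3$, put $p_z=h(T|z)$ and $s=h(T)-\sum_zp_z$. When $s\ge0$, use the repetition codes on $T\setminus z$ with weights $p_z$ and on $T$ with weight $s$. Codes of positive weight are admissible, because $h(z|U)>0$ implies $A_z\not\subseteq U\cup T^c$. In both cases $\delta=h$, and the three-message observation shows that $A$ is good.

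Suppose $s<0$. Since $h(T)\ge p_x+p_y$ for any two elements $x,y$, all $p_z$ are positive. So all three pairs in $T$ are stopping sets. Only the two receivers in $T^c$ can have a nonempty $Q_j$ inside $T$. We can therefore write $T=xyw$ with $xy$ not one of the $Q_j$. Put
\[
\rho=H(X_w|Y_J,\ J\subseteq T^c\cup w),\qquad t=\max\{0,p_x+p_y-\rho\}.
\]
Since $\rho\ge h(w)\ge\max\{p_x,p_y\}$, we have $t\le\min\{p_x,p_y\}$. Use the parity code on $x,y,w$ with weight $t$. Use the repetition codes on $wy$, $wx$, and $xy$ with weights $p_x-t$, $p_y-t$, and $h(T)-p_x-p_y$.

Then $\dim\pi_SK=h(S)$ for all $S\subseteq T$, except that $\dim\pi_wK=\min\{\rho,p_x+p_y\}$ lies between $h(w)$ and $\rho$. Hence $\dim K_{A_j}=h(V|A_j)$ for all $j$, and $\delta(z|U)\le h(z|U)$ unless $z=w$ and $U=\emptyset$. In the three-message observation we can avoid this exception unless $w$ has no neighbor in $T$, and then $g(w)\ge\rho$. So $A$ is good unless $T$ is hollow and $t>0$.

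In that case $\dim K^\D_A=\dim K_A+t$ on $T$. Pick $z\in T\setminus A$. Since $g(T\setminus z|A)\ge h(T|A)\ge\dim K_A$, it suffices to show $g(z|T\setminus z)\ge t$. We may add all subsets of $T^c\cup w$ to $\D$. Let $g'$ refer to the complex with the faces containing $wy$ deleted. Then $g'(w|xy)\ge p_x$ by \eqref{eq:sep}, and
\[
g(x|wy)=g'(x|y)+g'(w|xy)-g'(w|y)\ge p_y+p_x-\rho=t.
\]
The case $z=y$ is symmetric. For $z=w$, restoring the deleted faces lowers $g'(w|xy)$ by at most $\rho-h(w|y)$. So $g(w|xy)\ge p_x-\rho+p_y=t$.

\subsection{Class III: The Kernel}

The \emph{mirror image} of a statement is obtained by exchanging $a\leftrightarrow b$ and $c\leftrightarrow d$. Put
\begin{gather*}
\alpha=h(V|bdv),\quad \beta=h(V|acv),\quad \tau=h(V|cdv),\\
\ell_1=h(v|bcd),\quad m_1=h(v|acd),\quad m_0=h(v|ac).
\end{gather*}
Let $\ell_0=h(v|bd)$ in subclass (i) and $\ell_0=\ell_1$ in subclass (ii), and let $\ell_2=m_2=0$. The decoding conditions give
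\begin{equation}\label{eq:facts}
\begin{gathered}
h(a|bdv)=h(c|bdv)=\alpha,\qquad h(a|bcd)=\ell_1,\\
h(a|bd)\ge\alpha+\ell_0,\qquad h(c|bd)\ge\alpha+\ell_0-\ell_1,
\end{gathered}
\end{equation}
and the mirror images, with $\beta,m_0,m_1$ in place of $\alpha,\ell_0,\ell_1$.

A server containing $v$ has \emph{type} $(i,k)$. Here $i=2$ if it contains $a$, $i=1$ if it contains $c$ but not $a$, and $i=0$ otherwise. The index $k$ is defined in the same way from $b$ and $d$. Types are ordered coordinatewise. Let $Z_{ik}$ collect the outputs of type at most $(i,k)$. Write $\Hh$ and $\hat I$ for quantities conditioned on $X_{abcd}$, and put
\[
\rho_{ik}=\Hh(X_v|Z_{ik}),\qquad\sigma=\Hh(X_v|Z_{12},Z_{21}).
\]
Then $\rho$ is nonincreasing in each index, $\rho_{i2}\ge\ell_i$, and $\rho_{2k}\ge m_k$. If $Z_{i'k'}$ includes $Z_{ik}$, then $\Hh(Z_{i'k'}|Z_{ik})=\rho_{ik}-\rho_{i'k'}$.

Define $\mu_{i2}=\ell_i$, $\mu_{2k}=m_k$, and
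\[
\mu_{11}=\ell_1+m_1-\min\{\sigma,\tau,\ell_1,m_1\}.
\]
For $(i,k)=(0,1),(1,0),(0,0)$, in this order, define
\[
\mu_{ik}=\min\{\rho_{ik},\ \mu_{i+1,k}+\mu_{i,k+1}-\mu_{i+1,k+1}\}.
\]
Each of $\sigma,\tau,\ell_1,m_1$ is at least $\ell_1+m_1-\rho_{11}$. For $\sigma$ this is submodularity, and for $\tau$ it follows from $h(V|cd)\ge\ell_1+m_1$. Hence $\mu\le\rho$, and $\mu$ is nonincreasing in each index. Set $\mu_{ik}=R_v$ if an index is $-1$, and give the \emph{cell} $(i,k)\in\{0,1,2\}^2$ the weight
\[
w_{ik}=\mu_{i-1,k}+\mu_{i,k-1}-\mu_{ik}-\mu_{i-1,k-1}\ge0.
\]
Then $\mu_{ik}$ is the total weight of the cells that are not at most $(i,k)$. Also $w_{22}=\min\{\sigma,\tau,\ell_1,m_1\}$, and
\begin{equation}\label{eq:tight}
w_{i+1,k+1}>0,\ (i,k)\ne(1,1)\ \Longrightarrow\ \rho_{ik}=\mu_{ik}
\end{equation}
for $i,k\in\{0,1\}$.

Put $S_1=ac$, $S_2=a$, $T_1=bd$, $T_2=b$. The kernel $K$ consists of the repetition codes on $ac$ and $bd$, with weights $\alpha$ and $\beta$, and one code of weight $w_{ik}$ for each cell. For $i,k\ge1$, cell $(i,k)$ has the parity code on $S_i,T_k,v$. Cells $(i,0)$ and $(0,k)$ have the repetition codes on $S_i\cup v$ and $T_k\cup v$. Cell $(0,0)$ has the zero code at $v$. By \eqref{eq:facts}, the weights at each message $z$ sum to at most $R_z$.

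To check admissibility, recall that $c$ knows $a$ and $d$ knows $b$. So it suffices to show $h(z|V\setminus S)>0$ for each nonzero support $S$ and each $z\in S\cap abv$. The supports containing only one of $a,b$ are handled by \eqref{eq:facts} and the definitions of $\ell_i$ and $m_k$. It remains to consider $S_i\cup T_k$ when $w_{ik}>0$. For cell $(2,2)$, use $\tau>0$. For the other cells, put $U=abcd\setminus(S_i\cup T_k)$. By \eqref{eq:tight},
\begin{align*}
h(a|Uv)&\ge h(a|U)+h(v|Ua)-h(v|U)\\
&\ge\ell_{i-1}+m_{k-1}-\mu_{i-1,k-1}\ge w_{ik}>0,
\end{align*}
and likewise for $b$.

By the lists in (i) and (ii), $\dim K_{A_j}=h(V|A_j)$ unless $Q_j=ab$. We assume $Q_v\ne ab$ until the last subsection.

\subsection{Class III: Two Lemmas}

A face of type $(i,k)$ \emph{sees} the cells that are at most $(i,k)$. These are exactly the cells in which the face constrains the symbol of $v$. Let $\nu$ be the total weight of the cells seen by no face. For $z\in\{a,c\}$, let $k_z$ be the largest second index of a face containing $zv$, or $-1$ if there is none. Then $\dim K^\D_{abcd}=\nu$. If $ac\notin\D$ and $c\notin L$, inspecting each cell gives
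\begin{align}
\dim K^\D_{abdv}&=\alpha+\textstyle\sum_{k>k_c}w_{1k},\label{eq:dim1}\\
\dim K^\D_{abd}&=\alpha+\textstyle\sum_{k>\min\{k_a,k_c\}}w_{1k}+\nu.\label{eq:dim2}
\end{align}

\begin{lemma}\label{lem:two}
For every complex $\D$, and every $S$ containing $abc$ or $abd$, we have $g(V|S)\ge\dim K^\D_S$.
\end{lemma}

\begin{IEEEproof}
By mirror symmetry, there are three sets to consider.

\emph{The set $abcd$.} We may assume $v\notin L$. Enlarge the down-set of seen cells by minimal unseen cells of weight zero, as long as there are any. If only $(2,2)$ is left unseen, use $\sigma\ge w_{22}$. Otherwise list the maximal cells in order of increasing $i$. By \eqref{eq:tight}, $\rho=\mu$ at the meet of any two consecutive ones. Now condition on the corresponding $Z_{ik}$ one at a time. After the first, the entropy of $X_v$ is $\rho_{ik}\ge\mu_{ik}$. Each later one lowers it by at most
\[
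\rho_{\rm meet}-\rho_{ik}\le\mu_{\rm meet}-\mu_{ik},
\]
which is the weight of the newly seen cells. So $g(v|abcd)\ge\nu$.

\emph{The set $abdv$.} The claim is immediate if $ac\in\D$ or $c\in L$, so assume neither. We need two estimates. First, if $i\in\{1,2\}$, $k\in\{0,1\}$, and $w_{1k'}>0$ for some $k'>k$, then
\begin{equation}\label{eq:cost}
\Hh(Z_{ik}|Z_{01})\le\mu_{0k}-\mu_{ik}.
\end{equation}
If $w_{1,k+1}>0$, this follows from \eqref{eq:tight}. Otherwise $k=0$ and $w_{11}=0<w_{12}$, so $\rho_{01}=\mu_{01}$. Then $\Hh(Z_{10}|Z_{01})\le\mu_{01}-\mu_{11}=w_{10}$, which settles $i=1$. If $i=2$ and $w_{21}=0$, use $\Hh(Z_{21}|Z_{01})\le\mu_{01}-\mu_{21}=w_{10}+w_{20}$. If $i=2$ and $w_{21}>0$, add $\Hh(Z_{20}|Z_{10})\le\mu_{10}-\mu_{20}=w_{20}$ to the bound for $i=1$. This proves \eqref{eq:cost}.

Second, let $(z,i)$ be $(c,1)$ or $(a,2)$, with $k_z\ge0$. Let $g'$ refer to the complex generated by $dv$ and the faces containing $z$. Then
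\begin{align}
g(z|V\setminus z)&=g'(z|bd)+g'(v|bdz)-g'(v|bd)\notag\\
&\ge h(z|bd)-\Hh(Z_{ik_z}|Z_{01}).\label{eq:single}
\end{align}

If $k_c=-1$, or if the sum in \eqref{eq:dim1} vanishes, the claim follows from \eqref{eq:sep} and \eqref{eq:facts}. Otherwise it follows from \eqref{eq:facts}, \eqref{eq:cost}, and \eqref{eq:single}.

\emph{The set $abd$.} The two previous cases and the chain rule suffice unless $ac\notin\D$ and $w_{1k}>0$ for some $k$ with $k_a<k\le k_c$. If $k_a=-1$, then \eqref{eq:sep} with $B=cv$ gives $g(c|abd)\ge\alpha+\ell_0-\ell_1$. Adding $g(v|abcd)\ge\nu$ gives \eqref{eq:dim2}.

If $k_a\ge0$, add the subsets of $dv$ to $\D$; this does not change \eqref{eq:dim2}. Then delete the faces containing $av$. This raises \eqref{eq:dim2} by $\mu_{0k_a}-\mu_{2k_a}$ and leads to the case $k_a=-1$. Restoring the faces lowers the entropy by at most $\Hh(Z_{2k_a}|Z_{01})$, and \eqref{eq:cost} completes the proof.
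\end{IEEEproof}

\begin{lemma}\label{lem:remove}
Suppose $w_{11}>0$, $v\notin L$, and $ac,bd\notin\D$. Let $S$ be $ab$ or $ad$, and let $S'=abcd\setminus S$. If every face containing $v$ lies in $S\cup v$ or $S'\cup v$, then $g(V|S)\ge\dim K^\D_S$.
\end{lemma}

\begin{IEEEproof}
Delete the faces that contain $v$ and meet $S$, and call the result $\D'$. Let $z\in S'$, and apply \eqref{eq:sep} in $\D'$ with $B=zv$. By \eqref{eq:facts}, the entropy of $X_z$ given the other three messages of $abcd$ is at least $\dim\pi_zK$, or equals $R_z$ if $z\in L$. With Lemma~\ref{lem:two} for $abcd$, this proves the claim for $\D'$.

Setting the coordinates in $S$ to zero maps $K$ into $K^{\D'}_S$. So $K^{\D'}_S$ projects onto $\pi_vK$, which has dimension $\mu_{00}$. Let $\nu'$ be the weight of the cells seen neither by the deleted faces nor by $\{v\}$. Restoring the faces lowers the dimension by exactly $\mu_{00}-\nu'$. By Lemma~\ref{lem:two}, it lowers the entropy by at most $\rho_{00}-\nu'$. These amounts are equal by \eqref{eq:tight}.
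\end{IEEEproof}

\subsection{Class III: Verification of \eqref{eq:inner}}

The sets $ab$, $ad$, $bc$, and $a$ satisfy $h(V|S)=\dim K_S$, and so does $b$ in subclass (i). The kernel projects on each of them as a product.

\emph{Case 1: $a,b\in L$.} We show that $A$ is good. If $A$ meets $cd$, apply Lemma~\ref{lem:two} to $A\cup ab$. Otherwise $A=\{v\}$ and $j\in ab$, so no parity code is admissible. Then $K^\D_{abv}=K^\D_{abdv}\oplus K^\D_{abcv}$, and we apply the lemma to both terms.

\emph{Case 2: exactly one of $a,b$ is in $L$.} If $b\in L$, then $ad\setminus L$ is good by Lemma~\ref{lem:two} for $abd$. If $a\in L$, then $bc\setminus L$ is good in the same way, except when $c\in L$ in subclass (ii).

In that situation we show that $A$ is good. If $b\in A$, apply Lemma~\ref{lem:two} to $A\cup ac$. Otherwise $A$ is $v$ or $dv$, and $j\in ab$. Since $\ell_0=\ell_1$, the projection of $K$ on $bdv$ is a sum of repetition codes. By the three-message observation, it suffices to check $\delta(z|U)\le h(z|U)$ for $z\in bd\setminus A$.

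For $z=b$, use the mirror image of \eqref{eq:facts}, together with
\begin{align*}
\delta(b|dv)&=w_{22}\le\tau=h(b|cdv),\\
\delta(b|v)&=\beta+w_{21}+w_{22}\le h(b|cv).
\end{align*}
The last inequality holds because $h(b|cv)=h(V|cv)$ is at least $\beta+\tau$ and at least $\beta+\ell_1+m_0-\rho_{10}$; apply \eqref{eq:tight} if $w_{21}>0$. For $z=d$ we have $A=\{v\}$, so no parity code occurs. Then $\delta(d|v)=\beta$ and $\delta(d|b)=0$, and the mirror image of \eqref{eq:facts} suffices.

\emph{Case 3: $a,b\notin L$.} We show $C(N\setminus\D)\ge\dim K^\D/K$, which equals $\dim K^\D_{ab}$. If $L\ne\emptyset$, or if $ac$ or $bd$ is a face, then $ab$ is good by Lemma~\ref{lem:two} and the chain rule. So assume otherwise.

Consider which of the triples $abv$, $bcv$, $cdv$, $adv$ are faces. Suppose $w_{11}>0$ and those present are among $abv,cdv$ or among $adv,bcv$. Then $ab$ or $ad$ is good by Lemma~\ref{lem:remove}.

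In all other situations, each cell contributes only solutions with $x_c=0$, only solutions with $x_d=0$, or nothing. This is clear outside cell $(1,1)$, and in that cell two triples that share an edge force $x_c=0$ or $x_d=0$. Hence
\[
\dim K^\D_{ab}=(\dim K^\D_{abd}-\nu)+\dim K^\D_{abc}.
\]
By Lemma~\ref{lem:two} for $abc$, the set $ab$ is good provided that
\begin{equation}\label{eq:direct}
g(c|abd)\ge\alpha+\textstyle\sum_{k>\min\{k_a,k_c\}}w_{1k}.
\end{equation}
The mirror image of \eqref{eq:direct} also suffices. By the proof of Lemma~\ref{lem:two}, \eqref{eq:direct} holds unless $w_{1k}>0$ for some $k$ with $0\le k_a<k\le k_c$.

Suppose this exception occurs on both sides. Then $abv\notin\D$. If neither $adv$ nor $bcv$ were a face, then $cdv$ would be the only triple and $w_{11}>0$, which was treated above. If one of them is a face, the exception on the other side forces the second. So $adv,bcv\in\D$ and $w_{12},w_{21}>0$, and
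\[
\dim K^\D_{ab}=\alpha+\beta+w_{12}+w_{21}+w_{22}.
\]
Here $w_{22}<\min\{\ell_1,m_1\}$, so $w_{22}$ is $\tau$ or $\sigma$.

If $w_{22}=\tau$, then \eqref{eq:cost} and \eqref{eq:single} give $g(a|bcdv)\ge\alpha+w_{12}+w_{22}$. Add the mirror image and apply \eqref{eq:basic} with $S=cdv$.

If $w_{22}=\sigma$, we prove \eqref{eq:direct}. Given $X_{abd}$ and the outputs of all servers not containing $a$, the entropy of $X_c$ is at least $\alpha+\ell_0-\ell_1$. Further conditioning on the faces containing $av$ lowers it by at most
\begin{align*}
\hat I(Z_{21};Z_{12}|Z_{01})&=\rho_{01}-\rho_{21}-\rho_{12}+\sigma\\
&\le\mu_{01}-\mu_{21}-\mu_{12}+w_{22}=w_{10}+w_{11}.
\end{align*}
So $g(c|abd)\ge\alpha+w_{12}$, as required.

\subsection{Class III with $Q_v=ab$}

We are in subclass (i) with $A_v=cd$. Thus $\ell_1=m_1=0$, and only the cells in $\{0,1\}^2$ have weight. Form $K'$ by adding to $K$ the repetition code on $ab$ with weight $\tau$. Since $c$ knows only $a$,
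\begin{equation}\label{eq:q}
h(a|d)\ge\alpha+\ell_0+\tau,\qquad h(a|dv)\ge\alpha+\tau,
\end{equation}
and the mirror images hold. So the weights still fit, and $\dim K'_{A_j}=h(V|A_j)$ for all $j$.

In Case 1 we have $K'^\D=K^\D$, so $A$ is good for $K'$. In Cases 2 and 3 we proved $C(N\setminus\D)\ge\dim K^\D/K$. This quantity is the same for $K'$ unless $a,b\notin L$ and $ab\notin\D$, which we now assume. As before, it suffices to prove
\begin{equation}\label{eq:goal}
g(V|ad)\ge\dim K'^\D_{ad}
\end{equation}
or its mirror image, since then $ad\setminus L$ or $bc\setminus L$ is good.

If $bd\in\D$, then $g(b|acdv)\ge\tau$. If $bd,bv\notin\D$, then $g(b|acdv)\ge h(b|c)\ge\dim\pi_bK'$. In both situations, adding Lemma~\ref{lem:two} for $abd$ gives \eqref{eq:goal}. By symmetry we may therefore assume $av,bv\in\D$ and $ac,bd\notin\D$.

If $w_{11}=0$, then
\[
\dim K'^\D_{ad}=\dim K^\D_{abdv}+(\beta+\tau)+w_{01}\mathbf 1\{dv\notin\D\}.
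\]
The first two terms are at most $g(c|abdv)$ and $g(b|acdv)$, by Lemma~\ref{lem:two} and \eqref{eq:q}. The third is at most $g(v|acd)$, by \eqref{eq:sep} with $B=bv$. This gives \eqref{eq:goal}.

If $w_{11}>0$ and $cdv\notin\D$, the proof of Lemma~\ref{lem:remove} with $S=ad$ applies to $K'$. Indeed, after the deletion $c$ is the only neighbor of $bv$, and $h(b|c)\ge\dim\pi_bK'$.

Finally let $w_{11}>0$ and $cdv\in\D$. We show that the face $cdv$ is good. We have $h(V|cdv)=\tau=\dim K'_{cdv}$. The space $K'^\D_{cdv}$ is the direct sum of a part at $a$, of dimension $\alpha+\tau+w_{11}\mathbf 1\{adv\notin\D\}$, and its mirror image. If $adv\in\D$, then $g(a|bcdv)\ge h(a|dv)\ge\alpha+\tau$. Otherwise the faces containing $a$ lie in $ad$ or $av$. Expanding as in \eqref{eq:single} with the complex that these generate, and using \eqref{eq:tight} and \eqref{eq:q},
\[
g(a|bcdv)\ge h(a|d)+\rho_{20}-\rho_{00}\ge\alpha+\tau+w_{11}.
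\]
The mirror image holds for $b$. This completes the proof of Theorem~\ref{thm:main}.

\end{document}
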